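# Birth rates of Poisson spatio-temporal processes: Lower bounds and optimal recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when, and how fast, the birth rates of the Poisson spatio-temporal process with identity link can be recovered from a single trajectory of length $N$. Birth rates are positive, influence coefficients are nonnegative, and the number of locations and the memory depth are fixed. We assume no stability, irreducibility or aperiodicity. Each location has an explicit index $\gamma\in[0,\infty]$. The optimal error for its birth rate is of order $N^{-(1-\gamma)/2}$ if $\gamma<1$, $1/\ln N$ if $\gamma=1$, and $1/\sqrt{\ln N}$ if $1<\gamma<\infty$. If $\gamma=\infty$, consistent recovery is impossible. The lower bounds hold for all estimates, even when the other parameters are known. One estimate, which needs no knowledge of the network, attains these rates in probability at every fixed parameter value. For the growing process in the experiments of Juditsky, Nemirovski, Xie and Xu, we also construct online bounds on the birth rates whose width has the optimal order $1/\sqrt{\ln N}$.

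## 1 Introduction

We study parameter recovery for Poisson spatio-temporal processes that need not be stable. In this model, the count at each of $L$ locations is conditionally Poisson. Its intensity is a *birth rate* plus a nonnegative linear combination of the counts at the last $d$ instants. Juditsky, Nemirovski, Xie and Xu [6, Section 5.3] fit the model by a convex procedure and equip the fit with online error bounds. In their Experiment A the counts grow with time. The influence coefficients are recovered well, but the birth rates are lost and the bounds on them are trivial. The authors consider this unavoidable, since the counts exceed the birth rates by four orders of magnitude.

This paper finds how far that outcome can be improved, for every network with positive birth rates and nonnegative influences. The answer at location $k$ depends on one number $\gamma_k$, defined in Section 2.2.

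| Index of the location | Optimal error for its birth rate |
|---|---|
| $0\le\gamma_k<1$ | $N^{-(1-\gamma_k)/2}$ |
| $\gamma_k=1$ | $1/\ln N$ |
| $1<\gamma_k<\infty$ | $1/\sqrt{\ln N}$ |
| $\gamma_k=\infty$ | no consistent estimate |

The lower bounds compare the given parameter with a perturbation of a single entry. The upper bounds hold in probability as $N\to\infty$, with $L$, $d$ and the parameter fixed. The same table applies to the coefficients that describe the influence on $k$ of locations with bounded mean counts.

The indices of critical communities that feed $k$ in parallel *add up*, however weak the connections are. Two critical communities in series make recovery impossible, although the counts may then grow only polynomially. Experiment A falls in the third row of the table. Its birth rates can therefore be recovered, but only at a logarithmic rate.

The closest earlier work concerns single-type branching processes with immigration, which include our case $L=d=1$. Wei and Winnicki [13, 14] showed that least squares is inconsistent for the immigration mean at criticality. They obtained the rate $1/\sqrt{\ln N}$ for weighted least squares in the transient case, and proved that no consistent estimate exists in the supercritical case. The role of the sum of reciprocal counts, and the threshold that we call $\gamma=1$, are theirs. Polynomial decay of the probability of a zero count is classical for one type; see Pakes [9]. Lu [8] continues the study of weighted estimates for one type. For several types, Ispány, Körmendi and Pap [5] estimate the offspring means of a symmetric critical two-type process. Foster and Ney [3] and Barczy and Bezdány [1] give limit theorems for decomposable critical processes. We know of no earlier determination of the recoverable birth rates, or of their optimal rates, in a general network.

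Section 2 describes the model and the index, and Section 3 presents the estimate. Section 4 proves the lower and upper bounds. Section 5 gives examples and the online bounds for Experiment A.

**Notation.** Positive constants $c,C$ and $\rho\in(0,1)$ may depend on the parameters of the process and may change from line to line. They do not depend on $t,n,N,\theta,\delta$. We write $x\asymp y$ when $cy\le x\le Cy$, and "whp" for "with probability tending to 1 as $N\to\infty$". The Euclidean norm is $|\cdot|$, the $L^p$ norm is $\|\cdot\|_p$, and $\|v\|_G^2=v^TGv$. Scalar functions act on vectors entrywise.

## 2 Poisson spatio-temporal processes

### 2.1 Situation and goal

Let $\zeta_t=0$ for $t\le0$. For $t\ge1$, the entries of $\zeta_t\in\mathbf Z_+^L$ are independent given the past, with

$$\zeta_{tk}\sim\mathrm{Poisson}(\lambda_{tk}),\qquad \lambda_t=a+\sum_{s=1}^dA_s\zeta_{t-s}.\tag{1}$$

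The unknown parameter is $\beta=(a,A_1,\dots,A_d)$, with $a>0$ and $A_s\ge0$ entrywise. In [6], $a$ and $A_s$ are denoted $\beta^0$ and $\beta^s$. We observe $\zeta_1,\dots,\zeta_N$.

Put $X_t=[\zeta_{t-1};\dots;\zeta_{t-d}]$, with entries indexed by pairs $j=(s,\ell)$, and $H_t=[1;X_t]$. Then $\lambda_{tk}=a_k+b_k^TX_t$, and we call $[a_k;b_k]$ the $k$-th *row* of $\beta$. We write $\xi_t=\zeta_t-\lambda_t$ and $A=\sum_sA_s$.

### 2.2 The index of a location

Draw an edge $\ell\to k$ of length $s$ whenever $[A_s]_{k\ell}>0$. We say that $\ell$ is *upstream* of $k$ if $\ell=k$ or a path leads from $\ell$ to $k$. A *class* is a strongly connected component $\mathcal C$. It is subcritical, critical or supercritical according to whether the spectral radius of $A_{\mathcal{CC}}$ is less than, equal to or greater than 1. A location $k$ is called

- *bounded* if all classes upstream of $k$ are subcritical;
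- *superlinear* if a supercritical class is upstream of $k$, or a path ending at $k$ visits two critical classes;
- *linear* otherwise.

An entry $(s,\ell)$ of $X_t$ has the type of $\ell$. The subscript $0$ on a vector or matrix denotes restriction to the bounded locations.

Let $\mathcal C$ be a critical class of linear locations. Let $r,\pi>0$ be right and left Perron vectors of $A_{\mathcal{CC}}$. Let $h$ be the greatest common divisor of the lengths of closed walks in $\mathcal C$. Set

$$m=\sum_s s\,\pi^T[A_s]_{\mathcal{CC}}\,r,\qquad \sigma^2=\sum_{\ell\in\mathcal C}r_\ell\pi_\ell^2,\qquad \tilde a_{\mathcal C}=a_{\mathcal C}+A_{\mathcal C0}(I-A_{00})^{-1}a_0 .$$

Thus $\tilde a_{\mathcal C}$ is the long-run mean inflow into $\mathcal C$. Let $n_{\mathcal Ck}$ be the number of residues modulo $h$ taken by the lengths of walks from a fixed location of $\mathcal C$ to $k$. It does not depend on the location chosen. It is 0 if $\mathcal C$ is not upstream of $k$, and it is 1 if $\mathcal C$ is upstream of $k$ and $h=1$.

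**Definition 2.1 (Index).** We put $\gamma_k=\infty$ if $k$ is superlinear. Otherwise,

$$\gamma_k=\sum_{\mathcal C}n_{\mathcal Ck}\,\gamma_{\mathcal C},\qquad \gamma_{\mathcal C}=\frac{2m\,\pi^T\tilde a_{\mathcal C}}{h\sigma^2},\tag{2}$$

where the sum runs over the critical classes upstream of $k$.

The value does not depend on the normalization of $r$ and $\pi$. We have $\gamma_k=0$ exactly when $k$ is bounded. For $N\ge3$, define

$$I_N(\gamma)=\begin{cases}N^{1-\gamma},&0\le\gamma<1,\\ \ln^2N,&\gamma=1,\\ \ln N,&1<\gamma<\infty,\\ 1,&\gamma=\infty.\end{cases}\tag{3}$$

### 2.3 Connection with branching processes

**Families.** Let $\mathrm{Poisson}(a_\ell)$ immigrants arrive at each site $(t,\ell)$ with $t\ge1$. Let every individual at $(t,\ell)$ have $\mathrm{Poisson}([A_s]_{k\ell})$ children at $(t+s,k)$, all independently. The numbers of individuals at the sites then follow (1).

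A *family* consists of an immigrant and its descendants up to a given time. There are countably many possible families, and their multiplicities are independent Poisson variables. We use three consequences.

- The process increases stochastically with $\beta$ and with the initial state.
- Harris's inequality [4] applies: two square integrable functions of the counts that are both increasing, or both decreasing, are nonnegatively correlated.
- An initial state $X_1=x$ acts as extra Poisson immigration at times $1,\dots,d$, with total mean at most $C|x|$.

Let $g=[g_1;\dots;g_d]\ge0$ and $\theta>0$. Put $g_n=0$ for $n>d$ and $p_n=0$ for $n\le0$, and define

$$u_n=\theta g_n+\sum_sA_s^Tp_{n-s},\qquad p_n=1-e^{-u_n},\qquad n\ge1.\tag{4}$$

By induction, $e^{-u_{n\ell}}$ is the Laplace transform at $\theta$ of the contribution to $g^TX_t$ of an individual at $(t-n,\ell)$ and its descendants. Hence

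$$\mathbf E\,e^{-\theta g^TX_t}=\exp\Big\{-\sum_{n=1}^{t-1}a^Tp_n\Big\}.\tag{5}$$

**Renewal.** Define $\Psi_n$ by $\sum_{n\ge0}\Psi_nz^n=(I-\sum_sA_sz^s)^{-1}$, with $\Psi_n=0$ for $n<0$. The entry $[\Psi_n]_{k\ell}$ is the total weight of the walks of length $n$ from $\ell$ to $k$. If $A$ has spectral radius less than 1, then $\Psi_n=O(\rho^n)$.

Suppose the network is a single critical class. There are phases $\chi(\ell)\in\mathbf Z/h\mathbf Z$ such that every edge $\ell\to k$ of length $s$ has $\chi(k)=\chi(\ell)+s$. The lattice Markov renewal theorem gives

$$[\Psi_n]_{k\ell}=\frac hm\,r_k\pi_\ell\,\mathbf 1\{n\equiv\chi(k)-\chi(\ell)\}+O(\rho^n).\tag{6}$$

Indeed, by Perron–Frobenius theory [10], the only poles of the rational generating function in the closed unit disc are simple poles at the $h$-th roots of unity. Its principal part at 1 is $r\pi^T/(m(1-z))$, and $[\Psi_n]_{k\ell}$ vanishes outside the indicated residue class.

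The bounded and linear locations form an autonomous subnetwork, in which a walk visits at most one critical class. Let $P\ge d$ be a common multiple of the periods of these classes. Convolving (6) with geometrically decaying sequences shows that, on this subnetwork,

$$\Psi_n=O(1),\qquad \Psi_n-\Psi_{n-P}=O(\rho^n).\tag{7}$$

**Moments.** We have $\zeta_t=\sum_{i=1}^t\Psi_{t-i}(a+\xi_i)$. For every $p<\infty$,

$$\|\zeta_{t\ell}\|_p\le C_pt,\quad \|\xi_{t\ell}\|_p\le C_p\sqrt t\quad(\ell\text{ linear}),\qquad \|\zeta_{t\ell}\|_p+\|\xi_{t\ell}\|_p\le C_p\quad(\ell\text{ bounded}).\tag{8}$$

For $p=1$, the bounds on $\zeta$ follow by taking expectations. To pass from $p$ to $2p$, use the Poisson bound $\|\xi_{t\ell}\|_{2p}^2\le C_p(1+\|\lambda_{t\ell}\|_p)$, and then Burkholder's inequality in the displayed representation of $\zeta_t$.

## 3 Parameter recovery

The estimate of row $k$ is built in three steps. It uses only $L$, $d$ and the observations.

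**Step 1: classification.** Declare location $\ell$ bounded if $\sum_{t\le N}\zeta_{t\ell}\le N^{3/2}$, superlinear if this sum exceeds $N^{9/4}$, and linear otherwise. If $k$ is declared superlinear, return 0. Otherwise, remove the superlinear entries from $H_t$ and estimate their coefficients by 0.

**Step 2: least squares.** Minimize $\sum_{t\le N}(\zeta_{tk}-x^TH_t)^2$ over $x$ with entries in $[0,\ln N]$. This is the estimate of [6], applied to the retained locations. Let $\widehat S$ be the set of linear entries whose fitted coefficients exceed $N^{-1/4}$. Keep these coefficients $\hat b_{kj}$, and estimate the other linear coefficients by 0.

**Step 3: weighting quiet instants.** Let $Z_t$ be the subvector of bounded entries of $X_t$, and set

$$V_t=\sum_{j\in\widehat S}X_{tj},\qquad R=N^{1/4},\qquad w(V)=\int_{1/R}^1e^{-\theta V}d\theta .$$

For $\nu$ equal to $0$ or to a basis vector $e_j$, put $w_t^\nu=w(V_t)\mathbf 1\{Z_t=\nu\}$ and

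$$\hat\mu_\nu=\frac{\sum_{t\le N}w_t^\nu\big(\zeta_{tk}-\sum_{j\in\widehat S}\hat b_{kj}X_{tj}\big)}{\sum_{t\le N}w_t^\nu},\tag{9}$$

with $0/0=0$. Return $\hat a_k=\hat\mu_0$, and $\hat b_{kj}=\hat\mu_{e_j}-\hat\mu_0$ for bounded $j$.

**Remark.** For $V\le R$, the weight $w(V)$ is of order $1/(1+V)$, the inverse variance used in [14]. The cutoff at level $R$ keeps the errors of Step 2 from being multiplied by large counts.

## 4 Performance guarantees

### 4.1 Small values of the intensity

An observation is informative about a birth rate to the extent that the intensity is small. We first find how often this happens. Let $S_k$ be the set of linear entries $j$ with $b_{kj}>0$, and put $\tau_n=\theta/(1+\theta n)$.

**Proposition 4.1 (Laplace transform of the intensity).**

(i) *Let $\gamma_k<\infty$, and let $g$ be either $b_k$ or the indicator vector of $S_k$. Uniformly in $t,n\ge1$ and $\theta\in(0,1]$,*

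$$\mathbf E\,e^{-\theta g^TX_t}\asymp(1+\theta t)^{-\gamma_k},\qquad |p_n|\le C\tau_n.\tag{10}$$

(ii) *If $\gamma_k=\infty$, then $\mathrm{Prob}\{\lambda_{tk}\le t^{3/2}\}\le C\exp\{-ct^{1/4}\}$.*

**Remark.** The additivity in (2) parallels the additivity of dimensions of squared Bessel processes [11]. The proof below uses no diffusion approximation.

**Proof.** Put $q_n=u_n-p_n$. Since $u_n\le C$, we have entrywise

$$p_n\asymp u_n,\qquad \tfrac12p_n^2\le q_n\le Cp_n^2,\qquad q_n=\tfrac12p_n^2+O(p_n^3).\tag{11}$$

We also use the elementary bounds

$$\theta\rho^n\le C\tau_n,\qquad \tau_i\le(1+n-i)\tau_n\ \ (i\le n),\qquad \sum_n\tau_n^2\le C.$$

(i) **1°. Decomposition.** We have $p_{n\ell}>0$ exactly when some walk of length $n$ from $\ell$ to $k$ has its last edge in the support of $g$. So only locations upstream of $k$ matter. Split them into the bounded locations, the critical classes, and the remaining set $D$.

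Among these locations, edges from $D$ stay in $D$, since otherwise a path would visit two critical classes. All classes in $D$ are subcritical. Using $p_n\le u_n$ in (4), we get $p_n=O(\theta\rho^n)$ on $D$.

Edges from a critical class $\mathcal C$ lead to $\mathcal C\cup D$. With all vectors and matrices restricted to $\mathcal C$, (4) becomes

$$p_n=f_n-q_n+\sum_sA_s^Tp_{n-s},\qquad 0\le f_n\le C\theta\rho^n.\tag{12}$$

This system splits into $h$ independent groups of pairs $(n,\ell)$, according to the residue of $n+\chi(\ell)$. A walk from $\mathcal C$ to $k$ passes only through linear locations. Hence, for both choices of $g$, exactly $n_{\mathcal Ck}$ groups are not identically zero.

Fix one of these groups, and set the entries outside it to zero. Take a walk to $k$ that starts in the group, and consider its final segment after the last departure from a location of $\mathcal C$. Applying $p\ge cu$ along this segment gives one entry $f_{n\ell}\ge c\theta$. Therefore $\sum_nr^Tf_n\asymp\theta$.

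**2°. Size of the solution.** Multiply (12) by $r^T$, sum, and use $\sum_sA_sr=r$. This gives

$$y_n:=\sum_{i\le n}r^T(f_i-q_i)=\sum_{s=1}^d\sum_{i=n-s+1}^n(A_sr)^Tp_i .$$

Together with (11), it follows that

$$r^Tp_n\le y_n\le\sum_{i=n-d+1}^nr^Tp_i,\qquad \sum_{i=n-d+1}^nr^Tq_i\ge cy_n^2.\tag{13}$$

Let $z_n=y_n+\sum_{i>n}r^Tf_i$. Then

$$z_0\asymp\theta,\qquad z_{n-1}-z_n=r^Tq_n\ge0,\qquad 0\le z_n-y_n\le C\theta\rho^n .$$

We claim that

$$z_n\asymp\tau_n.\tag{14}$$

For the upper bound, take $K$ large enough that $z_n\le K\tau_n$ for $n\le d$. Suppose that $z_{n-d}\le K\tau_{n-d}$ but $z_n>K\tau_n$. If $K$ is large, then $y_n\ge K\tau_n/2$. By (13),

$$cK^2\tau_n^2/4\le z_{n-d}-z_n\le K(\tau_{n-d}-\tau_n)\le Kd(1+d)\tau_n^2 .$$

This is impossible for large $K$, which proves the upper bound.

For the lower bound, (11) and (13) give $z_{n-1}-z_n\le Cz_n^2$. Thus $z_n>0$ and $1/z_n-1/z_{n-1}\le C$, so $z_n\ge c\tau_n$. This proves (14). In particular, $|p_n|\le C\tau_n$ on $\mathcal C$.

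The solution of (12) is $p_n=\sum_{i\le n}\Psi_{n-i}^T(f_i-q_i)$, with $\Psi$ computed for the class $\mathcal C$. By (6), for $(n,\ell)$ in the group,

$$p_{n\ell}=\frac hm\,\pi_\ell z_n+O(\theta\rho^n+\tau_n^2).\tag{15}$$

**3°. Summation.** From (11), (14) and (15),

$$\ln\frac{z_{n-1}}{z_n}=\frac{h^2}{2m^2}\,z_n\sum_{\ell:\,(n,\ell)\text{ in the group}}r_\ell\pi_\ell^2+O(\theta\rho^n+\tau_n^2).$$

The error terms have a bounded sum. Each $\ell$ belongs to the group once in every $h$ consecutive instants. Since $z_n$ is monotone and bounded, Abel summation lets us replace periodic coefficients by their averages at a cost $O(1)$. By (14), $\ln(z_0/z_t)=\ln(1+\theta t)+O(1)$. Consequently,

$$\ln(1+\theta t)=\frac{h\sigma^2}{2m^2}\sum_{n\le t}z_n+O(1).$$

The same averaging in (15) now yields

$$\sum_{n\le t}p_{n\ell}=\frac{\pi_\ell}{m}\sum_{n\le t}z_n+O(1)=\frac{2m\pi_\ell}{h\sigma^2}\ln(1+\theta t)+O(1).\tag{16}$$

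Summing over the nonzero groups multiplies the right side by $n_{\mathcal Ck}$.

**4°. Bounded locations.** On these locations, (4) is dominated by a subcritical linear recursion with input $O(\tau_n)$. Hence $|p_n|\le C\tau_n$ there too, and $\sum_n|q_n|\le C$. Summing (4) gives

$$(I-A_{00}^T)\sum_{n\le t}[p_n]_0=\sum_{\mathcal C}A_{\mathcal C0}^T\sum_{n\le t}[p_n]_{\mathcal C}+O(1).$$

By (16) and (2),

$$\sum_{n<t}a^Tp_n=\sum_{\mathcal C}\tilde a_{\mathcal C}^T\sum_{n\le t}[p_n]_{\mathcal C}+O(1)=\gamma_k\ln(1+\theta t)+O(1).$$

Now (10) follows from (5).

(ii) First suppose that a path to $k$ visits a critical class $\mathcal C'$ and then a critical class $\mathcal C$. Keep the edges inside these classes, one simple path from $\mathcal C'$ to $\mathcal C$, and one simple path from $\mathcal C$ to $k$. If $k\in\mathcal C$, use an edge of $\mathcal C$ into $k$ as the second path. Delete all other edges, and let $g$ be the entry of $b_k$ on the last edge of the second path. Then $\lambda_{tk}$ stochastically dominates $g^TX_t$ in the reduced process.

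The case of a supercritical class, with spectral radius $\varrho>1$, reduces to this one by colouring the individuals in that class:

- Immigrants are red.
- A child of a red parent is red with probability $1/\varrho$, and blue otherwise.
- A child of a blue parent is blue with probability $1/\varrho$, and is discarded otherwise.

The red and blue populations are two critical classes in series. The argument below needs positive birth rates only in the first class.

Take $t$ large and $\theta=t^{-3/2}$, so that $\tau_n\asymp\theta$ for $n\le t$. Steps 1° and 2° apply to $\mathcal C$, because the recursion on $\mathcal C$ involves nothing upstream of it. By (14) and (15), $p_{n\ell}\ge c\theta$ throughout a nonzero group for $n_0\le n\le t$, where $n_0$ is a constant.

Propagate this bound along the connecting path. On $\mathcal C'$ we obtain the recursion in (12), now with

$$0\le f_n\le C\theta,\qquad \sum_{n\le t}r^Tf_n\ge c\theta t .$$

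Relations (13) remain valid on $\mathcal C'$, without splitting into groups. They give $y_n\le y_{n-d}+C\theta-cy_n^2$. Since $y_n=0$ for $n\le0$, induction shows that $y_n\le C\sqrt\theta$. Therefore $r^Tq_n\le C\sqrt\theta\,r^Tp_n$, and

$$c\theta t\le y_t+\sum_{n\le t}r^Tq_n\le C\sqrt\theta\Big(1+\sum_{n\le t}r^Tp_n\Big).$$

Hence $\sum_{n<t}a^Tp_n\ge ct^{1/4}-C$. Formula (5) and Markov's inequality complete the proof. ∎

### 4.2 Limits of parameter recovery

We call an entry of row $k$ *slow* if it is the birth rate $a_k$, or a coefficient $b_{kj}$ with $j$ bounded.

**Proposition 4.2 (Lower bound).** *Let $\beta_i$ be a slow entry of row $k$. Let $\beta'$ be obtained from $\beta$ by increasing this entry by $\delta>0$. The Kullback–Leibler divergence between the laws of $(\zeta_1,\dots,\zeta_N)$ satisfies*

$$\mathrm{KL}(P_\beta\|P_{\beta'})\le C\delta^2I_N(\gamma_k).\tag{17}$$

*Consequently, every estimate $\hat\beta_i$ satisfies*

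$$\max_{x\in\{\beta,\beta'\}}P_x\{|\hat\beta_i-x_i|\ge\delta/2\}\ge\tfrac14\exp\{-C\delta^2I_N(\gamma_k)\}.$$

*If $\gamma_k=\infty$, no estimate of this entry is consistent at both $\beta$ and $\beta'$.*

*Moreover, suppose that a confidence interval for this entry has coverage at least $1-\epsilon$ at both points. Then its length is at least $\delta$ with $P_\beta$-probability at least $1-2\epsilon-C\delta\sqrt{I_N(\gamma_k)}$.*

**Proof.** Let $Y_t$ be the entry of $H_t$ that multiplies $\beta_i$. The divergence from $\mathrm{Poisson}(\lambda)$ to $\mathrm{Poisson}(\lambda+y)$ is $y-\lambda\ln(1+y/\lambda)\le y^2/(2\lambda)$ for $y\ge0$. The function $Y_t^2$ is increasing in the counts, and $1/\lambda_{tk}$ is decreasing. The chain rule, Harris's inequality and (8) give

$$\mathrm{KL}(P_\beta\|P_{\beta'})\le\frac{\delta^2}2\sum_{t\le N}\mathbf E\frac{Y_t^2}{\lambda_{tk}}\le C\delta^2\sum_{t\le N}\mathbf E\frac1{\lambda_{tk}} .$$

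If $\gamma_k=\infty$, the last sum is bounded by Proposition 4.1(ii), because $\lambda_{tk}\ge a_k$. Otherwise, (10) and monotonicity in $\theta$ give

$$\mathbf E\frac1{\lambda_{tk}}=\int_0^\infty e^{-\theta a_k}\,\mathbf Ee^{-\theta b_k^TX_t}\,d\theta\le C\int_0^1(1+\theta t)^{-\gamma_k}d\theta .$$

For $t\ge2$, the last integral is of order $t^{-\gamma_k}$, $(\ln t)/t$ or $1/t$ when $\gamma_k<1$, $\gamma_k=1$ or $\gamma_k>1$, respectively. Summing over $t$ proves (17).

The remaining claims follow from two standard inequalities [12, Section 2.4], valid for every event $E$:

$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)},\qquad |P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2}.$$

For the claim about intervals, apply the second inequality to the event that the interval contains $\beta'_i$. ∎

### 4.3 Quality of parameter recovery

**Proposition 4.3 (Upper bound).** *Fix $\beta$ and a location $k$ with $\gamma_k<\infty$. The estimate of Section 3 satisfies*

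$$|\hat a_k-a_k|+|\hat b_k-b_k|=O_P\big(I_N(\gamma_k)^{-1/2}\big).$$

*For every $\eta>0$, its errors in the linear entries are whp at most $N^{-1/2+\eta}$. Its superlinear entries are whp exactly right.*

**Remark.** By (8) and Proposition 4.1(ii), all indices are finite exactly when $\mathbf E|\zeta_t|=O(t)$. In that case the whole of $\beta$ is recovered, with error $O_P(\max_kI_N(\gamma_k)^{-1/2})$, and this rate is optimal. In every other case some birth rate cannot be recovered.

The upper bound also holds along the perturbations of $a_k$ used in Proposition 4.2, when $\delta=O(I_N(\gamma_k)^{-1/2})$. Indeed, stochastic monotonicity gives

$$\mathrm{KL}(P_{\beta'}\|P_\beta)\le\delta^2\sum_{t\le N}\mathbf E_\beta\lambda_{tk}^{-1}=O(1).$$

So events of vanishing probability under $\beta$ have vanishing probability under $\beta'$. The two propositions therefore match on the same local problem. □

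We prepare the proof with two lemmas. Apart from the classification statement, they concern the autonomous subnetwork of bounded and linear locations. On this subnetwork, put $G=I+\sum_{t\le N}H_tH_t^T$.

**Lemma 4.4 (Steps 1 and 2).** *For every $\eta>0$, the following hold whp.*

(a) *Step 1 classifies every location correctly.*

(b) *Simultaneously for all vectors $v$,*

$$\max_{j\text{ linear}}|v_j|\le N^\eta\big(N^{-1}\|v\|_G+N^{-1/2}|v|\big).$$

(c) *For $\gamma_k<\infty$, the least squares errors in the linear entries of row $k$ are at most $N^{-1/2+\eta}$, and $\widehat S=S_k$.*

**Proof.** (a) The required upper bounds on the total counts follow from (8).

Let $\ell$ be linear, and take $\eta<1/2$. Applying (10) with $\theta=t^{-1+\eta/2}$ shows that $\mathrm{Prob}\{\lambda_{t\ell}\le t^{1-\eta/2}\}\to0$. By Markov's inequality, whp this event fails for at least half of the $t\in[N/2,N-d]$. Thus whp

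$$\sum_{N/2\le t\le N-d}\lambda_{t\ell}\ge N^{2-\eta}.\tag{18}$$

For superlinear $\ell$, Proposition 4.1(ii) gives $\sum_{t\le N}\lambda_{t\ell}\ge cN^{5/2}$ whp.

To pass from intensities to counts, note that $\exp\{-\sum_t\zeta_{t\ell}+(1-e^{-1})\sum_t\lambda_{t\ell}\}$ has mean 1. Hence

$$\mathrm{Prob}\Big\{\sum_t\zeta_{t\ell}\le x,\ \sum_t\lambda_{t\ell}\ge2x\Big\}\le e^{-(1-2/e)x}.$$

This proves (a).

(b) Put $\Theta_n=\Psi_n-\Psi_{n-P}$. Then

$$\zeta_t-\zeta_{t-P}=\sum_{n=0}^{t-1}\Theta_n(a+\xi_{t-n}).$$

Here $\Theta_n=O(\rho^n)$ by (7), and $\Theta_n=\Psi_n$ for $n<d$.

Fix $1\le i\le d$ and a linear location $\ell$. All sums over $t$ below run over $P<t\le N$. For $(i',\ell')\ne(i,\ell)$, the products $\xi_{t-i,\ell}\,\xi_{t-i',\ell'}$ are martingale differences. When $i'=i$, this uses conditional independence across locations. The terms $\xi_{t-i,\ell}$ and $\xi_{t-i,\ell}^2-\lambda_{t-i,\ell}$ are martingale differences as well.

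By (8), each of the corresponding sums has $L^2$ norm $O(N^{3/2})$, uniformly in $i'$. Write $v_s$ for the block of $v$ at lag $s$. Since $\Theta_n$ is summable, we obtain, uniformly in $v$,

$$\sum_t\xi_{t-i,\ell}\,v^T(H_t-H_{t-P})=\psi_{i\ell}\sum_t\lambda_{t-i,\ell}+|v|\,O_P(N^{3/2}),\qquad \psi_{i\ell}=\sum_{s\le i}v_s^T\Psi_{i-s}e_\ell .$$

By the Cauchy–Schwarz inequality and (8), the left side is at most $O_P(N)\|v\|_G$ in magnitude. Together with (18), this gives the bound in (b) for $\psi_{i\ell}$.

Every location of the subnetwork that is reachable from $\ell$ is linear. So $\psi_{i\ell}$ equals $v_{(i,\ell)}$ plus a fixed combination of linear entries of $v$ with smaller lags. Inverting this triangular system proves (b), since $\eta$ is arbitrary.

(c) We use the argument of Lai and Wei [7]. Put

$$G_t=I+\sum_{i\le t}H_iH_i^T,\qquad M_t=\sum_{i\le t}H_i\xi_{ik},\qquad Q_t=M_t^TG_t^{-1}M_t .$$

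The matrix $G_t$ is determined by the past and dominates $G_{t-1}$. Therefore

$$\mathbf E\{Q_t\mid\text{past}\}\le Q_{t-1}+\lambda_{tk}H_t^TG_t^{-1}H_t .$$

Since $\sum_{t\le N}H_t^TG_t^{-1}H_t\le\ln\det G$, it follows that

$$\mathbf EQ_N\le\mathbf E\Big\{\max_{t\le N}\lambda_{tk}\,\ln\det G\Big\}.\tag{19}$$

By (8) with large $p$, this is $O(N^{1+\eta})$ for every $\eta>0$.

For large $N$, the true row is feasible in Step 2. Let $v$ be the least squares error. The optimality condition gives $\sum_t(v^TH_t)^2\le v^TM_N$, whence $\|v\|_G\le|v|+\sqrt{Q_N}$. Also $|v|\le C\ln N$. Part (b) now gives the error bound, and the threshold $N^{-1/4}$ selects $S_k$ whp. ∎

From now on, $V_t$, $Z_t$ and $w_t^\nu$ are defined using the true types and the true set $S_k$. They are then functions of $X_t$, and whp they coincide with the quantities in Section 3. Write $\gamma=\gamma_k<\infty$ and

$$\varphi(t)=\int_{1/R}^1(1+\theta t)^{-\gamma}d\theta,\qquad J(T)=\sum_{t\le T}\varphi(t).$$

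The function $\varphi$ is nonincreasing and at most 1, so $J$ is subadditive.

We have $J(N)\asymp I_N(\gamma)$. The upper bound was obtained in the proof of Proposition 4.2. For the lower bound with $\gamma<1$, restrict the integral to $\theta\ge1/2$. For $\gamma=1$ and $\gamma>1$, the sum $\sum_{t\le N}(1+\theta t)^{-\gamma}$ is at least $c\theta^{-1}\ln N$ and $c\theta^{-1}$, respectively, when $1/R\le\theta\le1$. Integrating gives the claim.

**Lemma 4.5 (Total weight).** *For each $\nu$ and each $\epsilon>0$, there is $c_\epsilon>0$ such that, for all large $N$,*

$$\mathrm{Prob}\Big\{\sum_{t\le N}w_t^\nu\ge c_\epsilon I_N(\gamma)\Big\}\ge1-\epsilon .$$

**Proof.** Let $\mathbf E_x$ and $P_x$ refer to the process started from $X_1=x$.

**1°. Upper moments.** Stochastic monotonicity and (10) give $\mathbf E_xw(V_t)\le C\varphi(t)$ for all $x$ and $t$. Expand the square and use the Markov property at the earlier of the two instants, as in Darling and Kac [2]. This yields

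$$\mathbf E_x\Big(\sum_{t\le T}w(V_t)\Big)^2\le CJ(T)^2.\tag{20}$$

**2°. Lower first moment.** Let $t\ge\max\{|x|,2d+1\}$. The extra immigrants due to $x$ add at most $C|x|/t\le C$ to the exponent in (5), because $|p_n|\le C/n$. Hence

$$\mathbf E_xe^{-\theta V_t}\ge c(1+\theta t)^{-\gamma}.$$

The number of families contributing to $Z_t$ is Poisson, with mean at most $C(1+|x|\rho^t)\le C$. Thus $P_x\{Z_t=0\}\ge c$. Harris's inequality now gives $\mathbf E_xw_t^0\ge c\varphi(t)$.

Next let $\nu=e_j$, with $j=(s,\ell)$. Consider the families that consist of one childless immigrant at $(t-s,\ell)$. Their number is Poisson with mean at least $c$, and is independent of the other families. Each of them adds $e_j$ to $Z_t$ and nothing to $V_t$. Comparing the values 1 and 0 of this number gives $\mathbf E_xw_t^\nu\ge c\,\mathbf E_xw_t^0\ge c\varphi(t)$.

Combine these bounds with (20) through the Paley–Zygmund inequality. We obtain a constant $c_0>0$ such that

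$$P_x\Big\{\sum_{t\le T}w_t^\nu\ge c_0J(T)\Big\}\ge c_0\quad\text{whenever}\quad T'\ge\max\{|x|,2d+1\},\ \ J(T)\ge2J(T').\tag{21}$$

**3°. Repeated trials.** Choose $n$ with $(1-c_0)^n\le\epsilon/2$. By (8), there is an integer $M\ge1$ with $\mathrm{Prob}\{|X_{t+1}|>Mt\}\le\epsilon/(2n)$ for all $t\ge1$. Put $K=8M$. For $0\le i\le n$, let $T_i$ be the least integer with

$$J(T_i)\ge K^{i-n-1}J(N),$$

and let $t_i=T_0+\dots+T_i$.

Since $\varphi\le1$ and $J(N)\to\infty$, for large $N$ we have $T_0>2d$ and $J(T_i)\le2K^{i-n-1}J(N)$. Subadditivity gives

$$J(Mt_{i-1})\le4MK^{i-n-2}J(N)\le J(T_i)/2,\qquad J(t_n)\le4J(N)/K<J(N).$$

In particular, $t_n<N$.

On the event $|X_{t_{i-1}+1}|\le Mt_{i-1}$, (21) applies to the block $t_{i-1}<t\le t_i$. That block then has weight at least $c_0K^{-n}J(N)$ with conditional probability at least $c_0$. The probability that all $n$ blocks fail is at most $(1-c_0)^n+\epsilon/2\le\epsilon$. ∎

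**Proof of Proposition 4.3.** The statements on linear and superlinear entries follow from Lemma 4.4, since no superlinear location has an edge to $k$. If $\gamma=0$, then $S_k$ is empty and the linear entries are whp exactly right. If $\gamma>0$, take $\eta$ small enough that $N^{-1/2+\eta}=o(I_N(\gamma)^{-1/2})$.

It remains to treat (9). Put $\mu_0=a_k$ and $\mu_{e_j}=a_k+b_{kj}$. On the event $Z_t=\nu$,

$$\lambda_{tk}=\mu_\nu+\sum_{j\in S_k}b_{kj}X_{tj}.$$

By Lemma 4.4, whp

$$|\hat\mu_\nu-\mu_\nu|\sum_tw_t^\nu\le\Big|\sum_tw_t^\nu\xi_{tk}\Big|+N^{-1/2+\eta}\sum_tw(V_t)V_t.\tag{22}$$

We have $w(V)\le1$ and $w(V)V\le e^{-V/R}\le1$. It follows that $(w_t^\nu)^2\lambda_{tk}\le Cw(V_t)$. The martingale in (22) therefore has variance at most $CJ(N)$, and is $O_P(I_N(\gamma)^{1/2})$.

The second term in (22) vanishes when $\gamma=0$. Otherwise, (10) gives

$$\mathbf E\sum_tw(V_t)V_t\le C\sum_{t\le N}(1+t/R)^{-\gamma}\le\begin{cases}CN^{1-3\gamma/4},&0<\gamma<1,\\ CN^{1/4}\ln N,&\gamma\ge1.\end{cases}$$

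For $\eta<\min\{\gamma,1\}/4$, that term is $o_P(I_N(\gamma)^{1/2})$. Lemma 4.5 now yields $\hat\mu_\nu-\mu_\nu=O_P(I_N(\gamma)^{-1/2})$. ∎

## 5 Illustrations

### 5.1 Sources in parallel and in series

Call a location a *source* if its intensity is $0.1+\zeta_{t-1,\ell}$. A source has index $0.2$, so its birth rate is recovered at the rate $N^{-0.4}$.

Let a further location be fed by $n$ independent sources, through arbitrary positive coefficients, and by nothing else. Its index is $0.2n$. The optimal error for its birth rate is $N^{-0.1}$ for $n=4$, $1/\ln N$ for $n=5$, and $1/\sqrt{\ln N}$ for $n\ge6$.

One seasonal source has the same effect. If its intensity is $0.1+\zeta_{t-12,\ell}$, then $h=m=12$. A location fed by $n$ of its last twelve counts again has index $0.2n$.

Finally, add an edge of any positive weight from one source to another. The second source becomes superlinear, and its birth rate can no longer be recovered, although the spectral radius of $A$ is still 1.

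### 5.2 Online bounds in Experiment A

In Experiment A of [6], all birth rates equal 1 and all row sums of $A$ equal 1. The critical classes are exactly the classes that no edge enters from outside, and the other classes are subcritical. Hence every location is linear.

On a critical class, take $r=\mathbf 1$ and let $\pi$ be a probability vector. Then $\gamma_{\mathcal C}=2m/(h\sum_\ell\pi_\ell^2)$. The quantity $[\Psi_n]_{\ell\ell}$ is the probability that a backward random walk started at location $\ell$ is at $\ell$ after a total length $n$. It is at most 1, so (6) gives $\pi_\ell\le m/h$. Thus $2\le\gamma_k<\infty$ for every $k$, and the optimal rate is $1/\sqrt{\ln N}$.

The localizer of that experiment allows row sums up to 1.1, so it contains superlinear parameters. By Proposition 4.2, no estimate is consistent on all of it. Nevertheless, bounds valid on the whole localizer can shrink at the optimal rate at the true parameter.

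Let $\mathcal B$ be a convex compact set of nonnegative candidates for row $k$, contained in the ball of radius $B$ about the origin. Let $N\ge3$ and $\epsilon\in(0,1)$. Put $\alpha=\sqrt{\ln N}$, $\iota_t=\mathbf 1\{|H_t|\le N^{1.1}\}$, and

$$\bar G=I+\sum_{t\le N}\iota_tH_tH_t^T,\qquad F(x)=\sum_{t\le N}\iota_tH_t(\zeta_{tk}-x^TH_t).$$

Following the constructions in [6, Section 4.2.1], define $\Delta_N$ as the convex set of $x\in\mathcal B$ that satisfy

$$F(x)^T\bar G^{-1}F(x)\le\frac2\epsilon\,BN^{1.1}(1+Ld)\ln(1+N^{3.2}),\tag{23}$$

$$\Big|\sum_{t\le N^{1/4}}\frac{\zeta_{tk}-x^TH_t}{t}\Big|\le\alpha\ln\frac4\epsilon+\frac1\alpha\sum_{t\le N^{1/4}}\frac{x^TH_t}{t^2}.\tag{24}$$

**Proposition 5.1 (Online bound).** *For every nonnegative $\beta$ whose $k$-th row lies in $\mathcal B$, and every $N\ge3$, the set $\Delta_N$ contains that row with probability at least $1-\epsilon$.*

*If, in addition, the birth rates are positive and all locations are linear, then the width of $\Delta_N$ is $O_P(1/\sqrt{\ln N})$ in the birth rate and $O_P(N^{-0.4})$ in every other entry.*

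In Experiment A, Proposition 4.2 shows that no online bound valid on the localizer can improve the order $1/\sqrt{\ln N}$, for any fixed $\epsilon<1/2$.

**Proof.** Apply (19) with $\iota_tH_t$ in place of $H_t$. Only instants with $\iota_t=1$ contribute, and at these instants $\lambda_{tk}\le BN^{1.1}$. By Markov's inequality, the true row violates (23) with probability at most $\epsilon/2$.

Since $e^y-1-y\le y^2$ for $|y|\le1$, the two processes

$$\exp\Big\{\sum_t\Big[\pm\frac{\xi_{tk}}{\alpha t}-\frac{\lambda_{tk}}{\alpha^2t^2}\Big]\Big\}$$

are supermartingales. So the true row violates (24) with probability at most $\epsilon/2$.

Now let all locations be linear. By (8), whp all $\iota_t$ equal 1, and then $\bar G=G$. Let $v$ be the difference of two points of $\Delta_N$. Inequality (23) bounds $\|(G-I)v\|_{G^{-1}}$. Since $|v|\le2B$, we get $\|v\|_G=O(N^{0.55}\sqrt{\ln N})$. By Lemma 4.4(b), whp every entry of $v$ other than the birth-rate entry $v_0$ is at most $N^{-0.4}$ in magnitude, uniformly over such $v$.

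By (8), the right side of (24) is $O_P(\sqrt{\ln N})$ uniformly on $\mathcal B$. Also $\sum_{t\le N^{1/4}}|X_t|/t=O_P(N^{1/4})$. Subtracting the relations (24) for the two points gives

$$|v_0|\sum_{t\le N^{1/4}}\frac1t\le O_P(\sqrt{\ln N})+O_P(N^{-0.4}N^{1/4}).$$

The sum on the left is of order $\ln N$, and the claim follows. ∎

## 6 Conclusion

For Poisson spatio-temporal processes with positive birth rates and nonnegative influences, the index (2) determines the optimal recovery rate of every birth rate, and of every influence exerted by a bounded location. The whole parameter can be recovered exactly when the mean counts grow at most linearly.

The rates are asymptotic for fixed $L$, $d$ and $\beta$, and we do not claim constants that are uniform in $\beta$. We have not determined the optimal rates for the influences exerted by linear or superlinear locations. Online bounds that attain the optimal width when $\gamma_k\le1$ are also left open.

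## References

[1] M. Barczy and D. Bezdány. Asymptotic behavior of some strongly critical decomposable multi-type Galton–Watson processes with immigration. arXiv:2611.02069, 2026.

[2] D. A. Darling and M. Kac. On occupation times for Markoff processes. *Trans. Amer. Math. Soc.*, 84:444–458, 1957.

[3] J. Foster and P. Ney. Decomposable critical multi-type branching processes. *Sankhyā Ser. A*, 38:28–37, 1976.

[4] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[5] M. Ispány, K. Körmendi, and G. Pap. Asymptotic behavior of CLS estimators for 2-type doubly symmetric critical Galton–Watson processes with immigration. *Bernoulli*, 20:2247–2277, 2014.

[6] A. Juditsky, A. Nemirovski, Y. Xie, and C. Xu. Generalized generalized linear models: Convex estimation and online bounds. arXiv:2304.13793, 2023.

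[7] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10:154–166, 1982.

[8] Y. Lu. Drift inference for unit-root Galton–Watson processes with immigration. arXiv:2609.17999, 2026.

[9] A. G. Pakes. Further results on the critical Galton–Watson process with immigration. *J. Austral. Math. Soc.*, 13:277–290, 1972.

[10] E. Seneta. *Non-negative Matrices and Markov Chains*. Springer, second edition, 1981.

[11] T. Shiga and S. Watanabe. Bessel diffusions as a one-parameter family of diffusion processes. *Z. Wahrsch. Verw. Gebiete*, 27:37–46, 1973.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] C. Z. Wei and J. Winnicki. Some asymptotic results for the branching process with immigration. *Stochastic Process. Appl.*, 31:261–282, 1989.

[14] C. Z. Wei and J. Winnicki. Estimation of the means in the branching process with immigration. *Ann. Statist.*, 18:1757–1773, 1990.
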